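\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=orange]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Extremes of light-tailed INAR$(\infty)$ and Hawkes processes:\\ Poisson exceedances and a tail without an exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest values of stationary subcritical INAR$(\infty)$ and linear Hawkes processes. For INAR$(\infty)$ processes we assume aperiodicity, finite exponential moments of all orders for offspring and immigration, and that an individual can have two or more children. For Hawkes processes we assume that the kernel lies below a bounded, nonincreasing, integrable function. No rate of decay of the memory is required. We show that the probability of $m$ points in a fixed window is, up to constant factors, $m^{\gamma(m)-1}e^{-\theta_*m}$, where $\gamma(m)$ is governed by the critical solution of a nonlinear Volterra equation. We prove that high exceedances of window counts sampled at integer times do not cluster: their number is Poisson up to an error that is exponentially small in the level and uniform in the sample size. This gives a discrete Gumbel approximation for the maximum. Finally, $\gamma(m)$ need not converge: there are Poisson INAR(5) processes whose geometric tail has no power-law correction of any exponent.
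\end{abstract}

\section{Introduction}

Integer-valued autoregressions \cite{AA,DuLi} and Poisson INGARCH models \cite{FLO} are standard models for dependent counts, and the Hawkes process \cite{Hawkes,HO} plays the same role in continuous time. The INAR$(\infty)$ process links these models \cite{Kirchner}. It solves
\begin{equation}\label{inar}
X_n=\varepsilon_n+\sum_{k=1}^\infty\sum_{l=1}^{X_{n-k}}\xi_l^{(n,k)},\qquad n\in\mathbb Z,
\end{equation}
where the $\varepsilon_n$ and $\xi_l^{(n,k)}$ are independent nonnegative integer-valued variables, distributed as $\varepsilon$ and $\xi_k$. We consider the stationary solution, which is the increasing limit of solutions started from an empty history in the remote past. We also consider the stationary Hawkes process $N$ with intensity $\nu+\int_{(-\infty,t)}h(t-s)N(ds)$.

Long sums of these processes are well understood. \cite{BT} proves a large deviation principle for Hawkes processes, and \cite{GZ,WH} obtain precise deviations in continuous and discrete time. \cite{Yao} studies the law of large numbers, the central limit theorem, and large and moderate deviations for $X_1+\dots+X_n$. The rate function there is expressed through the smaller solution of
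\begin{equation}\label{F}
F(x):=x-\sum_{k=1}^\infty\log\E[e^{x\xi_k}]=\theta,\qquad\theta\le\theta_c:=\max F .
\end{equation}
It depends on the $\xi_k$ only through their sum.

Less is known about one large count, or about the largest count in a long record. For heavy-tailed inputs, tails are studied in \cite{BKP,BCW}. For light tails, \cite{RR,Leblanc} give exponential upper bounds for Hawkes counts, and \cite{KS} derives by field-theoretic methods a power law with a cutoff for the intensity of a nearly critical Hawkes process. \cite{Anderson} treats maxima of independent discrete variables. \cite{MP,Hall,HT} treat maxima of particular first-order and moving average models whose marginal tails are known in advance. We know of no corresponding theory for general light-tailed INAR$(\infty)$ or Hawkes processes.

Our starting point is the solution of \eqref{F} that is discarded in \cite{Yao}. At $\theta=0$ the larger solution is an unstable equilibrium of the recursion for the moment generating function. It lies on the boundary between solutions that die out and solutions that explode, and the dynamics on this boundary determines the extremes. Under Assumption~\ref{ass} (subcriticality, light tails, and aperiodicity or a dominated kernel), we find the local tail of a window count up to constant factors and prove that exceedances are asymptotically Poisson. One would expect a tail of the form $m^{\gamma-1+o(1)}e^{-\theta_*m}$. We show that this fails for some Poisson models of order five, because the boundary dynamics can be chaotic.

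Several ideas come from earlier work. We extract coefficients by singularity analysis \cite{FO}, which \cite{Odlyzko} applied to generating functions defined by iteration in one variable. That a monotone system can have complicated dynamics on an invariant hypersurface goes back to \cite{Smale}, and finding symbolic dynamics in a singular limit goes back to \cite{Aubry}. The Poisson approximation uses the Stein--Chen bound of \cite{BHJ}.

Section~\ref{sec:main} states the results. Section~\ref{sec:proofs} proves them, with the lemmas on the Volterra equation collected in Section~\ref{sec:lemmas}.

\section{Main Results}\label{sec:main}

We first introduce notation that covers both models.

\textbf{The two models.} For the INAR$(\infty)$ process, let $\TT=\mathbb Z$ and
\[
\Lambda_s(x)=\log\E[e^{x\xi_s}],\qquad\Lambda_\varepsilon(x)=\log\E[e^{x\varepsilon}],\qquad Y_j=X_{j-w+1}+\dots+X_j .
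\]
For the Hawkes process, let $\TT=\mathbb R$ and
\[
\Lambda_s(x)=h(s)(e^x-1),\qquad\Lambda_\varepsilon(x)=\nu(e^x-1),\qquad Y_j=N((j-w,j]).
\]
The window length $w\in\TT$, $w>0$, is fixed, $j$ is an integer, and $Y:=Y_0$. When $\TT=\mathbb Z$, all integrals over times and lags are sums. We set $\Lambda_s=0$ for $s\le0$ and $\Lambda(x)=\int\Lambda_s(x)\,ds$, so that $F(x)=x-\Lambda(x)$.

\textbf{The critical solution.} Put $\chi=1_{[0,w)}$ and $\LL v(t)=\int\Lambda_s(v(t-s))\,ds$. For $\theta\ge0$, let $g_\theta:\TT\to[0,\infty]$ be the smallest solution of
\begin{equation}\label{volterra}
g=\theta\chi+\LL g .
\end{equation}
Define $\theta_*=\sup\{\theta:\E[e^{\theta Y}]<\infty\}$ and $g_*=g_{\theta_*}$. Let $d$ vanish on $(-\infty,0)$ and solve the linearized equation
\begin{equation}\label{lin}
d=\chi+\cA d,\qquad \cA v(t):=\int\Lambda_s'(g_*(t-s))\,v(t-s)\,ds .
\end{equation}
Finally, set
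\[
D(t)=\max\Big\{1,\sup_{r\le t}d(r)\Big\},\qquad\gamma(r)=\frac{\log\E[e^{(\theta_*-1/r)Y}]}{\log r}\quad(r>1).
\]
We write $a\asymp b$ if $a/b$ is eventually bounded above and below by positive constants.

\begin{assumption}\label{ass}
\begin{itemize}
\item[(a)] $\Lambda$ and $\Lambda_\varepsilon$ are finite on $\mathbb R$, $0<\Lambda'(0)<1$ and $\Lambda_\varepsilon'(0)>0$.
\item[(b1)] In the INAR$(\infty)$ case, $\xi:=\sum_k\xi_k$ satisfies $\PP(\xi\ge2)>0$, and each of the sets $\{n:\PP(\xi=n)>0\}$ and $\{k:\E[\xi_k]>0\}$ has greatest common divisor one.
\item[(b2)] In the Hawkes case, $h\ge0$ lies below a bounded, nonincreasing, integrable function on $(0,\infty)$.
\end{itemize}
\end{assumption}

Under this assumption $F$ has exactly one positive zero $x_*$, and $\Lambda(x)<x$ on $(0,x_*)$.

\subsection{Tails of INAR$(\infty)$ and Hawkes processes}

\begin{theorem}\label{thm:tail}
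Under Assumption~\ref{ass}, $0<\theta_c<\theta_*<\infty$, and $\theta_*$ is the largest $\theta$ for which $g_\theta$ is bounded. As $m\to\infty$,
\begin{equation}\label{tail}
\PP(Y=m)\asymp m^{\gamma(m)-1}e^{-\theta_*m},\qquad\frac{\PP(Y=m+1)}{\PP(Y=m)}\to e^{-\theta_*}.
\end{equation}
Moreover $0<\liminf_{r\to\infty}\gamma(r)\le\limsup_{r\to\infty}\gamma(r)<\infty$. If $T_r$ is the first integer with $D(T_r)\ge r$, then $T_r\asymp\log r$ and
\begin{equation}\label{gamma}
\gamma(r)\log r=\int_{[0,T_r]}\Lambda_\varepsilon(g_*(t))\,dt+o(\log r).
\end{equation}
The error in \eqref{gamma} is $O(1)$ if $\int s\Lambda_s(x)\,ds<\infty$ for all $x>0$.
\end{theorem}

\begin{remark}
By \eqref{gamma}, $\gamma$ is asymptotically the time average of $\Lambda_\varepsilon(g_*)$ divided by the Lyapunov exponent of $g_*$, both taken up to time $T_r$. The condition $\PP(\xi\ge2)>0$ cannot be dropped: the binomial INAR(1) process with Poisson immigration has a Poisson marginal. Binomial thinning with two or more active lags, of greatest common divisor one, satisfies (b1).
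\end{remark}

\subsection{Extremes of INAR$(\infty)$ and Hawkes processes}

Let $m_n$ be the smallest integer $m$ with $n\PP(Y>m)\le1$, and let $\tau_n=n\PP(Y>m_n)$.

\begin{theorem}\label{thm:max}
Under Assumption~\ref{ass} there are $c,C>0$ such that, for every finite $J\subset\mathbb Z$ and every integer $m\ge0$,
\begin{equation}\label{poisson}
d_{\rm TV}\Big(\#\{j\in J:Y_j>m\},\ {\rm Poisson}\big(|J|\,\PP(Y>m)\big)\Big)\le Ce^{-cm}.
\end{equation}
As $n\to\infty$, uniformly in $x\in\mathbb Z$,
\begin{equation}\label{gumbel}
\PP\Big(\max_{1\le j\le n}Y_j\le m_n+x\Big)=\exp\big(-\tau_ne^{-\theta_*x}\big)+o(1).
\end{equation}
Here $e^{-\theta_*}+o(1)\le\tau_n\le1$ and
\begin{equation}\label{centering}
\theta_*m_n=\log n+\big(\gamma(\log n)-1\big)\log\log n+O(1).
\end{equation}
\end{theorem}

\begin{remark}
Formula \eqref{gumbel} is the one that holds for independent copies of $Y$ \cite{Anderson}. Thus self-excitation produces no clusters of exceedances, even when the windows overlap or the memory decays arbitrarily slowly.
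\end{remark}

In two special cases the centering is explicit. The first is the discrete-time Hawkes process with a geometric kernel, that is, the Poisson INGARCH(1,1) model.

\begin{corollary}\label{cor:hawkes}
Let $\varepsilon$ and $\xi_k$ be Poisson with means $\alpha_0>0$ and $\alpha_1\beta^{k-1}$, where $\alpha_1,\beta>0$ and $\alpha_1+\beta<1$. Then
\begin{equation}\label{explicit}
\max_{1\le j\le n}X_j=\frac{\log n+(\gamma_0-1)\log\log n}{\theta_*}+O_{\PP}(1),
\end{equation}
with $\theta_*=\log(1+x_*/\alpha_1)$ and $\gamma_0=\alpha_0(e^{x_*}-1)/\log(\beta+\alpha_1e^{x_*})$.
\end{corollary}

The second is the INAR(1) model.

\begin{corollary}\label{cor:inar}
Suppose that Assumption~\ref{ass} holds and $\xi_k\equiv0$ for $k\ge2$. Then \eqref{explicit} holds with $\theta_*=x_*$ and $\gamma_0=\Lambda_\varepsilon(x_*)/\log\Lambda'(x_*)$.
\end{corollary}

\subsection{A tail without an exponent}

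In both corollaries $g_*$ is eventually constant. In general, not even the averages in \eqref{gamma} converge.

\begin{theorem}\label{thm:chaos}
Let $w=1$, let $\varepsilon$ be Poisson with mean $\alpha_0>0$, let $\xi_k\equiv0$ for $k>5$, and let $\xi_1,\dots,\xi_5$ be Poisson with means
\[
(\alpha_1,\dots,\alpha_5)=\delta\,\big(0,\ \tfrac45,\ 1,\ 1-\kappa^2,\ 1-\kappa\big).
\]
For every sufficiently small $\delta>0$ there are uncountably many $\kappa\in(0,1)$, not depending on $\alpha_0$, for which
\[
\liminf_{m\to\infty}\frac{\log\big(e^{\theta_*m}\PP(X_0=m)\big)}{\log m}<\limsup_{m\to\infty}\frac{\log\big(e^{\theta_*m}\PP(X_0=m)\big)}{\log m}.
\]
For these parameters, $(\theta_*\max_{1\le j\le n}X_j-\log n)/\log\log n$ has no limit in distribution.
\end{theorem}

\begin{remark}
Unlike the bounded periodic fluctuations in \cite{Odlyzko}, this oscillation takes place in the exponent. The gap is proportional to $\alpha_0$, so it can be arbitrarily large. We make no claim about the Lebesgue measure of this set of $\kappa$, or about the existence of such examples in continuous time.
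\end{remark}

\section{Proof of Main Results}\label{sec:proofs}

Constants $c,C>0$ depend only on the model and $w$, and may change from line to line. We write $\alpha(s)=\Lambda_s'(0)$ and $[v]_r=\int_{(r-1,r]}v$. Assumption~\ref{ass} gives
\begin{equation}\label{dri}
\sum_{n\ge0}\ \sup_{n\le s<n+1}\Lambda_s'(x)<\infty\qquad(x\ge0).
\end{equation}

Both processes are superpositions of independent families founded by immigrants \cite{HO,Kirchner}. For a bounded $f\ge0$ with compact support in $[0,\infty)$, let $g_f$ be the increasing limit of the iterates of $g\mapsto f+\LL g$ started from $0$. It solves $g=f+\LL g$ and lies below every nonnegative supersolution. Conditioning generation by generation gives
\begin{equation}\label{laplace}
\log\E\Big[\exp\sum_{\text{points }\tau}f(-\tau)\Big]=\int\Lambda_\varepsilon(g_f(t))\,dt .
\end{equation}
We call $f$ \emph{stable} if $g_f$ is bounded and tends to $0$.

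Let $Z(t)$ be the number of points in $(-w,0]$ in the family of an individual born at time $-t$, the individual included. Then $g_\theta(t)=\log\E[e^{\theta Z(t)}]$. While it converges absolutely, $u(t;\sigma)=\E[e^{(\theta_*-\sigma)Z(t)}]$ solves
\begin{equation}\label{complex}
u=e^{(\theta_*-\sigma)\chi}\,\Phi u,\qquad u=1\text{ on }(-\infty,0).
\end{equation}
Here $\Phi u(t)$ is $\prod_k\E[u(t-k)^{\xi_k}]$ or $\exp\int h(s)(u(t-s)-1)\,ds$, according to the model. For other complex $\sigma$ we define $u$ by \eqref{complex}. If $v\ge0$ and $|u|,|\tilde u|\le e^v$, then
\begin{equation}\label{Phi}
|\Phi u|\le e^{\LL v},\qquad|\Phi u-\Phi\tilde u|(t)\le e^{\LL v(t)}\int\Lambda_s'(v(t-s))\,|u-\tilde u|(t-s)\,ds .
\end{equation}
In the discrete case the second bound follows by changing one factor at a time.

We use two standard facts about these Volterra equations. They follow by induction on $t$ when $\TT=\mathbb Z$, and from Picard iteration and Gronwall's inequality when $\TT=\mathbb R$.
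\begin{itemize}
\item \emph{Comparison.} Let $v,\bar v\ge0$ be bounded on every half-line $(-\infty,t]$. If $v\le\bar v$ up to time $t_1$ and $v-\LL v\le\bar v-\LL\bar v$ afterwards, then $v\le\bar v$. The same holds for $\cA$, and for either operator restricted to lags $s\le L$. In the latter case the initial inequality is needed only on $(t_1-L,t_1]$.
\item \emph{Continuous dependence.} Solutions are unique and exist as long as they stay bounded. On bounded time intervals they depend continuously on the forcing term in the supremum norm, and analytically on $\sigma$.
\end{itemize}

By Lemma~\ref{lem:critical}, $g_*\le B$ for some $B\ge1$. Let $\omega(s)$ and $\bar\omega(s)$ be the infimum and supremum of $\Lambda_s''$ on $[0,B+1]$. Then $\omega(s)>0$ whenever $\alpha(s)>0$, and $\int\bar\omega<\infty$; in the discrete case use $\bar\omega(s)\le C\,\E[e^{(B+2)\xi_s}-1]$. Fix $\eta_0\in(0,1)$ with $e^{\eta_0}\Lambda'(\eta_0)<1$, so that $\eta_0<x_*$. Let $L_0=L(B+1,\eta_0)$ be given by Lemma~\ref{lem:trap}. For small $\rho>0$, let $T(\rho)$ be the largest integer $T$ with $\rho D(T)\le\eta_1$, where $\eta_1$ comes from Lemma~\ref{lem:local}. By Lemma~\ref{lem:growth},
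\begin{equation}\label{T}
\rho D(T(\rho))\asymp1,\qquad T(\rho)\asymp\log(1/\rho),\qquad T(1/r)=T_r+O(1),
\end{equation}
and $T(\rho)$ changes by $O(1)$ when $\rho$ changes by a bounded factor.

\subsection{Proof of the tail estimates}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Lemma~\ref{lem:critical} gives $0<\theta_c<\theta_*<\infty$ and the boundedness of $g_*$. For $\theta>\theta_*$, convexity gives $g_\theta\ge g_*+(\theta-\theta_*)d$, which is unbounded by Lemma~\ref{lem:growth}.

\emph{Step 1: generating functions.} For an interval $A\subset\TT$, let $Y_A$ be the part of $Y$ due to immigrants that arrive at times $-t$ with $t\in A$. Put $M_A(\sigma)=\E[e^{(\theta_*-\sigma)Y_A}]$ and $M=M_\TT$. According to the model, $M_A(\sigma)$ equals $\prod_{t\in A}\E[u(t;\sigma)^\varepsilon]$ or $\exp(\nu\int_A(u-1))$. Hence
\[
|M_A(\sigma)|\le\exp\int_A\Lambda_\varepsilon(\log^+|u(t;\sigma)|)\,dt,
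\]
with equality for $\sigma\in(0,\theta_*)$. Apply Lemma~\ref{lem:sector} and Vitali's theorem to bounded truncations of $A$. It follows that $M_A$ extends analytically to the sector $S$ of that lemma, and to a neighborhood of each $iy$ with $0<|y|\le\pi$. On each such neighborhood it is bounded uniformly in $A$. Since $\log^+$ is $1$-Lipschitz, the same lemma gives, for small $\rho>0$,
\begin{equation}\label{doubling}
|M_A(\sigma)|\le C_QM_A(\rho)\qquad\text{if }\sigma\in S,\quad Q^{-1}\le|\sigma|/\rho\le Q .
\end{equation}
If $A$ contains $(T-2,T-1]$ or $(T-1,T]$, where $T=T(\rho)$, then \eqref{drop} and $\Lambda_\varepsilon'(0)>0$ give
\begin{equation}\label{strict}
M_A(2\rho)\le(1-c)M_A(\rho).
\end{equation}

\emph{Step 2: coefficients.} Cauchy's formula reads
\[
e^{\theta_*n}\PP(Y_A=n)=\frac1{2\pi i}\int_{1/m-i\pi}^{1/m+i\pi}e^{n\sigma}M_A(\sigma)\,d\sigma .
\]
Fix $\varphi>\pi/2$ sufficiently close to $\pi/2$. By Step 1 and $2\pi i$-periodicity, we can move the path onto the arc $|\sigma|=1/m$, $|\arg\sigma|\le\varphi$, continued by the rays $\arg\sigma=\pm\varphi$ up to a fixed small modulus and then by vertical segments up to $\operatorname{Im}\sigma=\pm\pi$. The segments contribute $O(e^{-cn})$.

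Allow $A$ to depend on $m$, and let $R_m(\zeta)=M_A(\zeta/m)/M_A(1/m)$. By \eqref{doubling}, these functions are locally uniformly bounded in the infinite sector. They are also uniformly bounded on the rescaled rays, because $M_A$ is nonincreasing on $(0,\infty)$. By Montel's theorem, every sequence $m\to\infty$ has a subsequence along which $R_m$ converges to some $R$. Since $M_A(1/m)\ge1$, dominated convergence gives along it
\begin{equation}\label{llt}
\frac{m\,e^{\theta_*n}\PP(Y_A=n)}{M_A(1/m)}=q(n/m)+o(1),\qquad q(x)=\frac1{2\pi i}\int_{\mathcal H}e^{x\zeta}R(\zeta)\,d\zeta,
\end{equation}
uniformly for $n/m$ in compact subsets of $(0,\infty)$. Here $\mathcal H$ consists of the unit arc and the two infinite rays. The function $q$ is nonnegative and real analytic on $(0,\infty)$, and $q(1)\le C$.

\emph{Step 3: positivity.} We claim that $q\not\equiv0$ if \eqref{strict} holds with $\rho=1/m$. Let $\pi_m$ be the probability measure with mass $e^{(\theta_*-1/m)n}\PP(Y_A=n)/M_A(1/m)$ at $n/m$. These measures are tight, since $\int e^{x/2}d\pi_m=R_m(1/2)\le C$. If $q\equiv0$, then \eqref{llt} shows that $\pi_m$ converges to the point mass at $0$. Then $R_m(2)=\int e^{-x}d\pi_m\to1$, contrary to \eqref{strict}.

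Now split $\TT$ into $A_1=(-\infty,T(1/m)-1]$ and its complement $A_2$. Take a subsequence along which \eqref{llt} holds for $\TT,A_1,A_2$, with limits $q,q_1,q_2$. By the claim, $q_1$ and $q_2$ have only isolated zeros. As $Y$ is the independent sum $Y_{A_1}+Y_{A_2}$,
\[
q(1)\ge\int_{1/4}^{3/4}q_1(x)q_2(1-x)\,dx>0 .
\]
Thus every subsequential limit satisfies $0<q(1)\le C$. Taking $n=m$ and $n=m+1$ in \eqref{llt}, and recalling that $M(1/m)=m^{\gamma(m)}$, proves \eqref{tail}.

\emph{Step 4: the exponent.} We have $\log M(\rho)=\int\Lambda_\varepsilon(g_{\theta_*-\rho})$. Let $T=T(\rho)$. By Lemmas~\ref{lem:growth} and~\ref{lem:local}, replacing $g_{\theta_*-\rho}$ by $g_*$ on $[0,T]$ costs $O(\rho\int_{[0,T]}D)=O(1)$. By Lemmas~\ref{lem:sector} and~\ref{lem:trap}, the integral over $(T,\infty)$ is at most
\[
C+C\int\min(s,T)\,\Lambda_s(B+1)\,ds .
\]
This is $o(T)$, and it is $O(1)$ under the additional moment condition. With \eqref{T} we obtain \eqref{gamma}. The bounds on $\gamma$ follow because $c_0\le g_*\le B$ eventually, by Lemma~\ref{lem:critical}.
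\end{proof}

\subsection{Proof of the extreme value results}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Write $v^j=v(\cdot-j)$. By \eqref{laplace} and stationarity, the forcing $\theta(\chi+\chi^j)$ corresponds to $\E[e^{\theta(Y_0+Y_j)}]$.

\emph{Step 1: a fixed lag $j\ge1$.} Let $f=\frac12\theta_*(\chi+\chi^j)$ and $\bar g=\frac12(g_*+g_*^j)$. By convexity, $\bar g\ge f+\LL\bar g$. The inequality is strict on a set of positive measure, because $g_*\ne g_*^j$ on $[0,\min(w,j))$ and $\omega(s)>0$ when $\alpha(s)>0$. Hence $g_f\le\bar g$, strictly on a set of positive measure. By Lemma~\ref{lem:escape}, $f$ is stable. By Lemma~\ref{lem:trap}, there is $\theta_j>\theta_*/2$ with $\E[e^{\theta_j(Y_0+Y_j)}]<\infty$. Therefore
\begin{equation}\label{near}
\PP(Y_0>m,\,Y_j>m)\le C_je^{-2\theta_jm}.
\end{equation}

\emph{Step 2: large lags.} Let $\theta=3\theta_*/4$, $g=g_\theta$ and $G_j=g_{\theta(\chi+\chi^j)}$. Choose $t_1\ge w$ with $g\le\eta_0/2$ on $(t_1,\infty)$. We have $G_j=g$ before time $j$. For $j\ge w$, the function $G_j(j+t)1_{\{t\ge0\}}$ solves \eqref{volterra} with an additional forcing term at most $\LL g(j+t)=g(j+t)$, which tends to zero uniformly in $t\ge0$. By continuous dependence on $[0,t_1+L_0]$ and Lemma~\ref{lem:trap}, there is $j_1$ such that, for $j\ge j_1$,
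\[
G_j\le B+1\text{ on }\TT,\qquad G_j\le\eta_0\text{ on }(j+t_1,\infty).
\]
Each $\Lambda_s$ is superadditive on $[0,\infty)$, so $e_j:=G_j-g-g^j\ge0$ by comparison. Also $e_j=0$ before time $j$, and
\[
e_j(t)\le\int\Lambda_s'(G_j(t-s))\,e_j(t-s)\,ds+\big(\bar\omega*(gg^j)\big)(t).
\]
Gronwall's inequality bounds $\int_{[j,j+t_1]}e_j$ by $C\int gg^j$. Integrating the display up to an arbitrary time and using $\Lambda'(\eta_0)<1$ then gives $\int e_j\le C\int gg^j$. By \eqref{laplace},
\[
\log\frac{\E[e^{\theta(Y_0+Y_j)}]}{\E[e^{\theta Y}]^2}=\int\big(\Lambda_\varepsilon(G_j)-\Lambda_\varepsilon(g)-\Lambda_\varepsilon(g^j)\big)\le C\int gg^j .
\]
The function $g$ is integrable and satisfies $g(t)\le\theta\chi(t)+\int\Lambda_s'(B)g(t-s)\,ds$. So $\sum_jg^j$ is bounded by \eqref{dri}, and
\begin{equation}\label{far}
\sum_{j\ge j_1}\Cov(e^{\theta Y_0},e^{\theta Y_j})<\infty .
\end{equation}

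\emph{Step 3: association.} The variables $Y_j$ are associated. In the discrete case they are nondecreasing functions of the independent variables in \eqref{inar}; see \cite{EPW}. In the Hawkes case they are nondecreasing functions of the Poisson process of families, and the Harris--FKG inequality \cite[Theorem 20.4]{LP} applies.

Let $I_j=1_{\{Y_j>m\}}$ and $p=\PP(Y>m)$. The function $y\mapsto e^{\theta y}-(e^\theta-1)e^{\theta m}1_{\{y>m\}}$ is nondecreasing on $\mathbb Z$. Hence association gives
\[
\Cov(I_0,I_j)\le Ce^{-2\theta m}\Cov(e^{\theta Y_0},e^{\theta Y_j})\qquad(j\ge j_1).
\]
Together with \eqref{near} and \eqref{far}, this yields $\sum_{j\ge1}\Cov(I_0,I_j)\le Ce^{-(\theta_*+c)m}$.

For a sum $W$ of associated indicators $I_j$ with $\E[W]=\lambda$, \cite[Corollary 2.C.4 and Theorem 2.G]{BHJ} give
\[
d_{\rm TV}(W,{\rm Poisson}(\lambda))\le\lambda^{-1}\Big({\rm Var}[W]-\lambda+2\sum_j\E[I_j]^2\Big).
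\]
In our case the right side is at most $p+2p^{-1}\sum_{j\ge1}\Cov(I_0,I_j)$. By \eqref{tail}, $p\sim\PP(Y=m)/(e^{\theta_*}-1)=m^{O(1)}e^{-\theta_*m}$. This proves \eqref{poisson}.

The ratio limit in \eqref{tail} gives the bounds on $\tau_n$, and $n\PP(Y>m_n+x)=\tau_ne^{-\theta_*x}+o(1)$ for fixed $x$. So \eqref{gumbel} holds for fixed $x$, and then uniformly by monotonicity. Finally $m_n\asymp\log n$, so $M(1/m_n)\asymp M(1/\log n)$ by \eqref{doubling}. Now \eqref{tail} gives \eqref{centering}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hawkes}]
With $w=1$ we have $g_\theta(1)=\alpha_1(e^\theta-1)$ and $g_\theta(k+1)=\beta g_\theta(k)+\alpha_1(e^{g_\theta(k)}-1)$ for $k\ge1$. This sequence is bounded exactly when $g_\theta(1)\le x_*$, which identifies $\theta_*$. For $k\ge1$ we get $g_*(k)=x_*$ and $d(k+1)=(\beta+\alpha_1e^{x_*})d(k)$. By \eqref{gamma}, $\gamma(r)=\gamma_0+O(1/\log r)$, and Theorem~\ref{thm:max} applies.
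\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inar}]
Here $g_\theta(0)=\theta$ and $g_\theta(k+1)=\Lambda(g_\theta(k))$. Thus $\theta_*=x_*$, $g_*(k)=x_*$ and $d(k)=\Lambda'(x_*)^k$ for $k\ge0$. We conclude in the same way.
\end{proof}

\subsection{Proof that the exponent need not exist}

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
As $\delta\to0$, the critical solution becomes a train of spikes whose heights follow a piecewise affine map. We find two different excursions of this map, and choose $\kappa$ so that they occur in a prescribed order.

\emph{Step 1: rescaling.} Write $\alpha_i=\delta a_i$, $L=\log(1/\delta)$ and $y_k=\delta(e^{g_*(k)}-1)/L$. For $k\ge1$,
\[
g_*(k)/L=\ell_k:=a_2y_{k-2}+y_{k-3}+a_4y_{k-4}+a_5y_{k-5}.
\]
Let $\bar x>0$ solve $x=\delta(e^x-1)$. Since $g_\theta(k+3)\ge\delta(e^{g_\theta(k)}-1)$, the sequence $g_\theta$ is unbounded exactly when some term exceeds $\bar x$. It tends to zero exactly when five consecutive terms of nonnegative index are below $x_*$. Both conditions are open in $(\theta,\kappa)$. The first holds for $\theta>\theta_*$, the second for $\theta<\theta_*$, and neither at $\theta_*$. So $\theta_*$, and hence each $y_k$, is continuous in $\kappa$.

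As $\delta\to0$, both $\bar x/L$ and $x_*/L$ tend to one. Call $k$ \emph{quiet} if $g_*(k)\le L$. Since $\sum a_i<4$, we have, uniformly in $k$ and $\kappa$:
\begin{itemize}
\item[(R1)] $y_k\le1+o(1)$ and $\ell_k\le1+o(1)$;
\item[(R2)] if $k$ is quiet, then $y_k\le1/L$;
\item[(R3)] among any five consecutive nonnegative indices, one has $y_k\ge1/5$.
\end{itemize}
We say that the solution is \emph{in state $x$ at time $k\ge0$} if $y_{k-2}=x$ and the indices $k-3$, $k-1$, $k+1$ are quiet. It is in state $0$ at time $0$.

\emph{Step 2: the limiting map.} Take $\delta\to0$ along a sequence, with $\kappa$ converging in $(0,1)$, and consider solutions that are in a state at times $k$ which may depend on $\delta$. Pass to a subsequence along which all $y_{k+i}$ converge, and keep the same letters for the limits. In the limit, $\ell_{k+i}\le1$ for $i\ge1$. If this inequality is strict, then $k+i$ is eventually quiet and $y_{k+i}=0$.

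Let $x$ be the limiting state. Then $\ell_{k+2}=a_2y_k+a_4x$ and $\ell_{k+3}=y_k+a_5x$. If both were below one, we would have $y_{k+2}=y_{k+3}=0$, then $\ell_{k+4}=a_4y_k<1$ and $\ell_{k+5}=a_5y_k<1$. So $y_{k+1},\dots,y_{k+5}$ would vanish, contrary to (R3). Hence
\[
y_k=\min\{\phi(x),\,1-a_5x\},\qquad\phi(x):=\frac{1-a_4x}{a_2}.
\]
Put
\[
x^\dagger=\frac{1-a_2}{a_4-a_2a_5}=1-4\kappa+O(\kappa^2),\qquad\psi(x)=\frac{\kappa+a_5^2x}{a_2}.
\]

If $x>x^\dagger$, then $y_k=\phi(x)$ and $\ell_{k+3}<1$. The solution is in state $\phi(x)$ at time $k+2$. We call this a \emph{short step}. It has one spike, at $k$, of height $\phi(x)$.

If $x<x^\dagger$ and $\psi(x)<1$, then $y_k=1-a_5x$, $\ell_{k+2}<1$ and $\ell_{k+4}=a_4y_k<1$. Next, $\ell_{k+5}=a_2y_{k+3}+a_5y_k$ and $\ell_{k+6}=y_{k+3}$. If both were below one, then $y_{k+4},\dots,y_{k+8}$ would vanish as above. Hence $y_{k+3}=\min\{\psi(x),1\}=\psi(x)$ and $\ell_{k+6}<1$. The solution is in state $\psi(x)$ at time $k+5$. We call this a \emph{long step}. It has two spikes, at $k$ and $k+3$, of heights $1-a_5x$ and $\psi(x)$.

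In both kinds of step, every index other than the spikes is eventually quiet.

\emph{Step 3: two excursions.} In this step all $O$-constants are absolute. The iterates of $\psi$ are
\[
\psi^n(x)=\lambda^n(x+z)-z,\qquad\lambda=\frac{a_5^2}{a_2}=\frac54+O(\kappa),\qquad z=\frac{\kappa}{a_5^2-a_2}=5\kappa+O(\kappa^2).
\]
Use the coordinate $v(x)=(1-x)/\kappa$. Fix a small $\kappa_0$, and then a large integer $N$ such that $\psi^N(0)>1$ at $\kappa=\kappa_0$. As $\kappa\to0$ we have $\psi^N(0)\to0$. So there is a compact interval $\cK\subset(0,\kappa_0)$ that $\kappa\mapsto v(\psi^N(0))$ maps onto $[\frac14,\frac72]$. On $\cK$ we have $\lambda^Nz=1+O(\kappa)$, and hence $\kappa=O((5/6)^N)$.

Let $\kappa\in\cK$ and $v(x)\in[\frac12,3]$. Then $x>x^\dagger$ and $\phi(x)+z=z\,(1+v(x)/4+O(\kappa))$. For $j\in\{1,2\}$ it follows that
\begin{equation}\label{horseshoe}
H_j(x):=\psi^{N-j}(\phi(x))=\Big(\frac45\Big)^j\Big(1+\frac{v(x)}4\Big)+O(\kappa).
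\end{equation}
The main term is at most $0.9$ when $v(x)=\frac12$, and at least $1.12$ when $v(x)=3$.

Call $(\kappa,x)$ \emph{$j$-admissible} if in addition $v(H_j(x))\in[\frac14,\frac72]$. In that case $\psi^i(\phi(x))\le1/\lambda<x^\dagger$ for $0\le i<N-j$, and $H_j(x)<1$. So the limiting dynamics makes one short step and then $N-j$ long steps. We call this \emph{excursion $j$}. Likewise, for $\kappa\in\cK$, it makes an \emph{initial excursion} of $N$ long steps from state $0$.

With $n=N-j$ and $x_i=\psi^i(\phi(x))$, excursion $j$ has $2n+1$ spikes, of total height $x_n+\sum_{i<n}(1+\kappa x_i)$. Their mean height is therefore $\mu_j+O(\kappa)$, where
\[
\mu_1=\frac N{2N-1},\qquad\mu_2=\frac{N-1}{2N-3}.
\]
We have $\mu_2-\mu_1\asymp N^{-2}$, while $\kappa$ is exponentially small in $N$. We fix $N$ so large that these errors are below $(\mu_2-\mu_1)/4$.

The sets of admissible pairs are compact, and on them the spike heights are continuous and positive. Arguing by contradiction with Step 2, we obtain the following for each $\eta>0$ and all small $\delta$. Whenever the true solution is in a $j$-admissible state, at whatever time, it performs excursion $j$: its spike heights are within $\eta$ of the limiting ones, the other indices are quiet, and it ends in a state within $\eta$ of $H_j(x)$. The same holds for the initial excursion. We take $\eta$ smaller than $\frac18\min\cK$ and than half of the smallest spike height.

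\emph{Step 4: any order of excursions occurs.} Fix such a $\delta$ and a sequence $j_1,j_2,\dots$ in $\{1,2\}$. We construct nested compact intervals $\cK_n\subset\cK$ with two properties. For $\kappa\in\cK_n$ the solution performs the initial excursion and then excursions $j_1,\dots,j_n$, ending at a time $k_n$ in a state $x_n(\kappa)$. Moreover $\kappa\mapsto v(x_n(\kappa))$ maps $\cK_n$ onto $[\frac12,3]$.

Suppose that $\cK_n$ is given. The time $k_n$ does not depend on $\kappa$, so $x_n$ is continuous by Step 1. By \eqref{horseshoe}, $v(H_{j_{n+1}}(x_n(\kappa)))$ takes values above $\frac72$ and below $\frac14$. Choose a compact subinterval that this function maps onto $[\frac14,\frac72]$. There the solution performs excursion $j_{n+1}$, and $v(x_{n+1})$ differs from this function by at most $\frac18$. So a further subinterval $\cK_{n+1}$ is mapped onto $[\frac12,3]$ by $v(x_{n+1})$. The interval $\cK_0$ is obtained in the same way from $v(\psi^N(0))$.

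Any $\kappa\in\bigcap_n\cK_n$ realizes the given sequence. Different sequences have different sets of spikes, so they give different $\kappa$.

\emph{Step 5: the exponent.} Let $S_n$ be the number of spikes before $k_n$. Consecutive spikes are two or three apart, so $k_n\le3S_n$. For $k\ge1$, equation \eqref{lin} reads
\[
d(k)=\sum_ia_i\,\delta e^{g_*(k-i)}\,d(k-i).
\]
The factor $\delta e^{g_*(k)}$ is at most one at quiet indices and lies between $cL$ and $2L$ at spikes, with $c$ depending only on $\cK$. So $d$ grows at least by the factor $\frac45cL$ from one spike to the next. On the other hand, $\max_{i\le k}\delta e^{g_*(i)}d(i)$ grows at most by the factor $4$ at a quiet index and $8L$ at a spike. Therefore $\log D(k_n)=S_n(\log L+O(1))$, uniformly in $\delta$.

Also $\Lambda_\varepsilon(g_*(k))=\alpha_0Ly_k/\delta$. By \eqref{gamma}, as $n\to\infty$,
\[
\frac{\delta\log L}{\alpha_0L}\,\gamma(D(k_n))=\frac1{S_n}\sum_{k<k_n}y_k+O\Big(\frac1{\log L}\Big)+o(1).
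\]
Choose $(j_n)$ so that the proportion of ones among its first $n$ terms has lower limit $0$ and upper limit $1$. There are uncountably many such sequences. If $\eta$ and then $\delta$ were taken small enough, the right side comes within $(\mu_2-\mu_1)/3$ of each of $\mu_1$ and $\mu_2$ infinitely often. Thus $\gamma(r)$ does not converge. By \eqref{doubling}, neither do the sequences $\gamma(m)$ and $\gamma(\log n)$. Both assertions now follow from Theorems~\ref{thm:tail} and~\ref{thm:max}.
\end{proof}

\subsection{Technical Lemmas}\label{sec:lemmas}

Assumption~\ref{ass} is in force throughout. Each proof uses only the facts listed at the start of Section~\ref{sec:proofs} and earlier lemmas.

\begin{lemma}\label{lem:harnack}
There is an integer $j_0$ such that, for each $L\ge1$, there is $c_L>0$ with the following property. If $0\le x\le y$ and $x\ge\alpha*y$ on $\TT$, then $x(t)\ge c_L[y]_r$ whenever $j_0\le t-r\le j_0+L$.
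\end{lemma}

\begin{proof}
By induction, $x\ge\alpha^{*n}*y$ for all $n\ge1$. In the discrete case, every large integer is a sum of lags at which $\alpha>0$. In the Hawkes case, $h*h$ is continuous and is positive on some interval $(a,a')$. Then $h^{*2n}$ is continuous and positive on $(na,na')$, and these intervals cover a half-line. In both cases, for a suitable $j_0$, a finite sum of convolution powers is bounded below by a positive constant on $[j_0,j_0+L+1]$.
\end{proof}

\begin{lemma}\label{lem:trap}
Let $0<\eta<x_*$ and $B'\ge\eta$. Choose an integer $L=L(B',\eta)$ with $\Lambda(\eta)+\int_{s>L}\Lambda_s(B')\,ds\le\eta$. Let $v\ge0$ be locally bounded and vanish on $(-\infty,0)$. Suppose that, for some $t_1\ge0$, $v\le B'$ on $(-\infty,t_1]$, $v\le\eta$ on $(t_1-L,t_1]$ and $v\le\LL v$ on $(t_1,\infty)$. Then $v\le\eta$ on $(t_1,\infty)$, $v(t)\to0$, and $v$ is integrable. If $\Lambda'(\eta)<1$, then
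\[
\int_{t>t_1}v\le\frac1{1-\Lambda'(\eta)}\int\min(s,t_1+1)\,\Lambda_s(B')\,ds .
\]
In particular, if $f$ is stable, then \eqref{laplace} is finite and $af$ is stable for some $a>1$.
\end{lemma}

\begin{proof}
Compare $v$ with the function equal to $B'$ up to $t_1-L$ and to $\eta$ afterwards. This gives $v\le\eta$ on $(t_1,\infty)$. The number $x=\limsup_{t\to\infty}v(t)$ satisfies $x\le\Lambda(x)$ and $x<x_*$, so $x=0$. For the displayed bound, integrate $v\le\LL v$ over $(t_1,t_2]$, use $\Lambda(x)\le\Lambda'(\eta)x$ on $[0,\eta]$, and let $t_2\to\infty$. Applying this with a smaller $\eta$ and a later $t_1$ gives integrability in general. The last assertion follows by continuous dependence on a long bounded interval.
\end{proof}

\begin{lemma}\label{lem:critical}
We have $0<\theta_c<\theta_*<\infty$, and $\theta\chi$ is stable exactly for $0\le\theta<\theta_*$. The function $g_*$ is bounded, and $g_*\ge c_0$ on $[t_0,\infty)$ for some $c_0>0$ and some integer $t_0\ge w$.
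\end{lemma}

\begin{proof}
Let $\theta^\circ$ be the supremum of the $\theta$ for which $\theta\chi$ is stable. Since $F'(0)>0$, we have $\theta_c>0$. The maximizer of $F$ lies in $(0,x_*)$ and is a constant supersolution of \eqref{volterra} at $\theta=\theta_c$. So $\theta^\circ>\theta_c$ by Lemma~\ref{lem:trap}.

We next bound all bounded solutions $g=g_\theta$ uniformly. By Assumption~\ref{ass} there are $L$ and $x_1>0$ with $\int_{s\le L}\Lambda_s(x)\,ds\ge\frac32x$ for $x\ge x_1$. Suppose that $g\ge x\ge x_1$ on some $(t_1-L,t_1]$. By comparison, $g\ge x$ on $(t_1,\infty)$, and therefore $g\ge\frac32x$ there. Repeating this would make $g$ unbounded. Since $g\ge\alpha*g$, Lemma~\ref{lem:harnack} now gives $[g]_r\le x_1/c_L$ for all $r$. As $g\ge\theta\chi$, this bounds $\theta$, and in the discrete case it bounds $g$. In the Hawkes case, the same lemma with $y=e^g-1$ bounds $[e^g-1]_r$. Then $g\le\theta+h*(e^g-1)\le C$ by \eqref{dri}.

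Hence $\theta^\circ<\infty$, and $g^\circ=g_{\theta^\circ}$ is bounded by monotone convergence. By the last part of Lemma~\ref{lem:trap}, $g^\circ$ does not tend to zero. By its first part, every interval of a certain fixed length in $[w,\infty)$ contains a point $t$ with $g^\circ(t)>x_*/2$. At such a point,
\[
\frac{x_*}2<\LL g^\circ(t)\le C\int_{[t-L',t]}g^\circ+\frac{x_*}4
\]
for a large fixed $L'$. So the $r$ with $[g^\circ]_r\ge c$ occur with bounded gaps, and Lemma~\ref{lem:harnack} gives $g^\circ\ge c_0$ eventually. By \eqref{laplace}, $\E[e^{\theta^\circ Y}]=\infty$. Thus $\theta^\circ=\theta_*$.
\end{proof}

\begin{lemma}\label{lem:escape}
Let $0\le v\le\bar g\le B$ and $v-\LL v\le\bar g-\LL\bar g$ on $\TT$. Suppose that $\bar g\ge c_0$, $\bar g\ge\LL\bar g$ and $v\le\LL v$ on $(t_1,\infty)$. For $a,\eta>0$ there is $N$, depending only on $a$, $\eta$, $B$, $c_0$ and the model, such that $[\bar g-v]_r\ge a$ with $r\ge t_1$ implies $v\le\eta$ on $(r+N,\infty)$. In particular, $v(t)\to0$ unless $v=\bar g$ almost everywhere.
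\end{lemma}

\begin{proof}
For $\beta\in[0,1]$ and $x\in[0,B]$, convexity gives
\[
\Lambda_s((1-\beta)x)\le(1-\beta)\Lambda_s(x)-\tfrac12\beta(1-\beta)\,\omega(s)x^2 .
\]
Choose $L$ so large that
\[
c_1:=\frac{\eta c_0^2}{2B}\int_{s\le L}\omega(s)\,ds-\int_{s>L}\Lambda_s(B)\,ds>0 .
\]
Suppose that $v\le(1-\beta)\bar g$ on $(t_2-L,t_2]\subset(t_1,\infty)$, where $1-\beta\ge\eta/B$. Let $\bar v$ equal $\bar g$ up to $t_2-L$ and $(1-\beta)\bar g$ afterwards. On $(t_2,\infty)$ we then have $\LL\bar v\le(1-\beta)\bar g-c_1\beta$. By comparison $v\le\bar v$, and so
\[
v\le\LL\bar v\le\big(1-\beta(1+c_1/B)\big)\bar g\qquad\text{on }(t_2,\infty).
\]
Thus $\beta$ grows by a fixed factor every $L$ time units, until $1-\beta<\eta/B$.

To start the iteration, note that $\bar g-v\ge\LL\bar g-\LL v\ge\alpha*(\bar g-v)$. By Lemma~\ref{lem:harnack} we may take $\beta=\min\{c_La/B,1\}$ on $(r+j_0,r+j_0+L]$. If $[\bar g-v]_r>0$ for some $r$, the same lemma shows that this holds for all large $r$. This gives the last assertion.
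\end{proof}

\begin{lemma}\label{lem:growth}
After increasing $t_0$, we have $cD(t)\le d(t)\le D(t)$ for $t\ge t_0$. For $t,r\ge0$,
\[
ce^{cr}\le D(t+r)/D(t)\le Ce^{Cr}.
\]
\end{lemma}

\begin{proof}
For $t'>t$ we have $d(t')\le CD(t)+C\int_{(t,t')}d$, so Gronwall's inequality gives the upper bound. By \eqref{lin}, \eqref{dri} and $d\ge\chi$,
\begin{equation}\label{blocks}
D(t)\le C\sup_{0\le r\le t}[d]_r\qquad(t\ge1).
\end{equation}
We have $x\Lambda_s'(x)\ge\Lambda_s(x)+\frac12\omega(s)x^2$ on $[0,B]$. Hence, for a large fixed $L$ and some $c_2>0$,
\[
\int_{s\le L}\Lambda_s'(g_*(t-s))\,g_*(t-s)\,ds\ge(1+c_2)\,g_*(t)\qquad(t>t_0+L).
\]
Suppose that $d\ge ag_*$ on $(t_2-L,t_2]\subset(t_0,\infty)$. Then $d\ge ag_*$ on $(t_2,\infty)$ by comparison, and consequently $d\ge a(1+c_2)g_*$ there. Since $d\ge\alpha*d$, Lemma~\ref{lem:harnack} starts this iteration on $(r+j,r+j+L]$ with $a=c[d]_r$, where $j=\max(j_0,t_0)$ and $r\ge0$. Thus $d(t)\ge ce^{c(t-r)}[d]_r$ for $t>r+j$. By \eqref{blocks},
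\[
d(t)\ge ce^{c(t-t')}D(t')\qquad(t'\ge1,\ t>t'+j).
\]
Together with the upper bound and the monotonicity of $D$, this proves the remaining claims.
\end{proof}

\begin{lemma}\label{lem:local}
There is $\eta_1>0$ such that, for $t\ge0$ and $|\sigma|D(t)\le2\eta_1$, the expectation defining $u(t;\sigma)$ converges absolutely and
\[
|\partial_\sigma u(t;\sigma)|\le CD(t),\qquad\log u(t;\sigma)=g_*(t)-\sigma d(t)+O(|\sigma|^2D(t)^2).
\]
If $t\ge t_0$, $\re\sigma\ge0$ and $\rho:=|\sigma|\le\eta_1/D(t)$, then
\begin{equation}\label{drop}
\log|u(t;\sigma)|\le g_*(t)-c\rho^2D(t)^2,\qquad\log\frac{u(t;\rho)}{u(t;2\rho)}\ge c\rho D(t).
\end{equation}
\end{lemma}

\begin{proof}
Let $E$ vanish on $(-\infty,0)$ and solve $E=D^21_{[0,\infty)}+\cA E$. We first show that $E\le CD^2$. The function $E$ is bounded up to time $t_0$, so those values contribute at most $C\le CD^2$ to $\cA E$. Hence $E\le C\sum_{n>t_0}E_n$ on $(t_0,\infty)$, where $E_n$ vanishes up to $n-1$ and solves $E_n=D^21_{(n-1,n]}+\cA E_n$. On $(n-1,n]$, Gronwall's inequality and Lemma~\ref{lem:growth} give $E_n\le CD(n)^2\le CD(n)\,d$. By comparison, $E_n\le CD(n)\,d$ everywhere. Since $\sum_{0\le n<t+1}D(n)\le CD(t)$, the claim follows.

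Put $y=\rho d+2\rho^2E\int\bar\omega$ with $\rho>0$. If $\rho D(t)$ is below a small constant $\eta'$, then $y\le2\rho D\le1$ on $[0,t]$. By Taylor's formula, $g_*+y$ is then a supersolution of \eqref{volterra} with $\theta=\theta_*+\rho$ up to time $t$. Hence $|u(t;\sigma)|\le e^{B+1}$ for $|\sigma|D(t)<\eta'$. Since $u(t;0)\ge1$, Cauchy's estimates on a smaller disc give the bound on $\partial_\sigma u$ and
\[
\log u(t;\sigma)=g_*(t)-\sigma d(t)+\tfrac12\sigma^2V(t)+O(|\sigma|^3D(t)^3),\qquad V(t)\le CD(t)^2 .
\]
The linear coefficient is identified by differentiating \eqref{volterra}.

Here $d(t)$ and $V(t)$ are the mean and variance of $Z(t)$ under the law tilted by $e^{\theta_*Z(t)}$. For $t\ge w$ this law has mass at least $(1-\Lambda'(0))e^{-B}$ at zero, because the individual may be childless. So $V(t)\ge cd(t)^2\ge cD(t)^2$ for $t\ge t_0$. Finally,
\[
\re\big(-\sigma d+\tfrac12\sigma^2V\big)=-(\re\sigma)(d-V\re\sigma)-\tfrac12|\sigma|^2V .
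\]
For small $\eta_1$ we have $V\re\sigma\le d$, and both bounds in \eqref{drop} follow from the expansion.
\end{proof}

\begin{lemma}\label{lem:sector}
\begin{itemize}
\item[(i)] There are $\rho_0,\vartheta>0$ and $N_0$ such that, for $\sigma$ in
\[
S=\{0<|\sigma|<\rho_0,\ |\arg\sigma|<\pi/2+\vartheta\},
\]
the solution of \eqref{complex} exists on $\TT$, with $\log^+|u|\le B+1$ everywhere and $\log^+|u|\le\eta_0$ after time $T(|\sigma|)+N_0$. If also $0<\rho<\rho_0$ and $Q^{-1}\le|\sigma|/\rho\le Q$, then
\[
\int|u(t;\sigma)-u(t;\rho)|\,dt\le C_Q .
\]
\item[(ii)] Each $iy$ with $0<|y|\le\pi$ has a neighborhood on which the solution exists on $\TT$, $\log^+|u|\le B+1$, and $\int\log^+|u|$ is bounded.
\end{itemize}
\end{lemma}

\begin{proof}
Let $v=\log^+|u(\cdot\,;\sigma)|$. By \eqref{Phi}, $v\le\LL v$ on $[w,\infty)$. If $\re\sigma\ge0$, then also $v\le g_*$ and $v\le\theta_*\chi+\LL v$, so Lemma~\ref{lem:escape} applies with $\bar g=g_*$.

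(i) Let $T=T(|\sigma|)$, and suppose first that $\re\sigma\ge0$. By \eqref{drop}, \eqref{T} and $g_*\ge c_0$, we have $[g_*-v]_T\ge c$. So $v\le\eta_0/2$ after $T+N_0$, with $N_0$ independent of $\sigma$.

Now let $\sigma\in S$ with $\re\sigma<0$, and let $\sigma_0$ be the nearer of the points $\pm i|\sigma|$. By Lemma~\ref{lem:local}, $|u(t;\sigma)-u(t;\sigma_0)|\le C\vartheta$ for $t\le T$. By \eqref{Phi} and Gronwall's inequality, this persists with a larger $C$ up to time $T+N_0+L_0$, provided $\vartheta$ is small. Take $C\vartheta\le\eta_0/2$. Lemma~\ref{lem:trap} then keeps $v\le\eta_0$ after $T+N_0$, and this bound also gives global existence.

Put $\Delta=|u(\cdot\,;\sigma)-u(\cdot\,;\rho)|$ and $T_1=\max\{T(|\sigma|),T(\rho)\}+N_0+L_0$. Up to the smaller of $T(|\sigma|)$ and $T(\rho)$ we have $\Delta\le C_Q\rho D$. From there to $T_1$, an interval of length at most $C_Q$, $\Delta$ is bounded. So $\int_{t\le T_1}\Delta\le C_Q$ by Lemma~\ref{lem:growth}. Integrating \eqref{Phi} over $(T_1,t_2]$, and using the definition of $L_0$ to bound the prefactor, gives
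\[
\int_{(T_1,t_2]}\Delta\le e^{\eta_0}\Lambda'(\eta_0)\int_{(T_1,t_2]}\Delta+e^{\eta_0}\Lambda'(B+1)\int_{t\le T_1}\Delta .
\]
Since $e^{\eta_0}\Lambda'(\eta_0)<1$, this proves (i).

(ii) Take $\sigma=iy$ and suppose that $v=g_*$ almost everywhere. Then $e^{-iyZ(t)}$ is almost surely constant for almost every $t$. For $t\ge w$ the constant is one, since $\PP(Z(t)=0)>0$. In the discrete case, every possible value of $\xi_k$ is a possible value of $Z(k+w-1)$, so (b1) forces $y\in2\pi\mathbb Z$. In the Hawkes case, $\PP(Z(t)=1)>0$ whenever $t\ge w$ and $\int_{t-w}^th>0$. This holds on a set of positive measure, and again forces $y\in2\pi\mathbb Z$. Both conclusions contradict $0<|y|\le\pi$. Hence $v(t)\to0$ by Lemma~\ref{lem:escape}. Continuous dependence on a long bounded interval and Lemma~\ref{lem:trap} give the claim for nearby $\sigma$.
\end{proof}

\end{document}
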